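# Joint Communication, Caching, and Multi-Stage Computation Reuse: A Polylogarithmic Approximation for Aligned Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-intensive tasks combine many inputs over many stages, and any intermediate result can be cached for other tasks. We study the joint choice of routes, computing sites, and cache contents for such tasks in undirected networks with elastic storage. Our guarantees bound the total cost rather than a caching gain. Let $N$ bound the number of nodes, the number of computation steps, and the ratio between network distances. For linear prices, we give a randomized $O(\log^4N)$ approximation when the network is *aligned*: nodes with cheaper storage also have cheaper computation, and each data object has at most one permanent server. The topology and the depth, fan-in, and sizes of the computations are arbitrary. The main tool shows that one may pretend that a cached result supplies everything it was computed from, at only polylogarithmic loss. Without the price condition, the best ratio lies between $\exp(\Omega(\sqrt{\log N}))$ and $\exp(O(\sqrt{\log N\log\log N}))$, unless NP has randomized quasi-polynomial algorithms. We also derive resource-augmentation guarantees for convex costs of the mean loads, including M/M/1 costs.

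## 1 Introduction

A dispersed computing platform answers requests by spending bandwidth, processor time, and storage. Caching a computed result lets storage replace both of the other resources. Zhang and Yeh [1] brought such *computation reuse* into a joint optimization framework, LOAM, with arbitrary topologies, elastic caches, and convex costs.

Two questions remain. First, LOAM's offline guarantee concerns the gain over a worst-case reference, and its online guarantee is a solution-dependent gap. Neither bounds the ratio of the achieved cost to the minimum. Second, a LOAM task applies one computation to one data object. Scientific analyses, video pipelines, and inference workloads have many inputs and stages, and often share intermediate results while their final results differ.

One line of related work optimizes objectives other than total cost. It includes caching gain [2], throughput [3, 4], the value of cached language-model prefixes [5], and the benefit of materialized views at one site [6]. Single-stage reuse has been studied under changing demand [7], and distributed view selection through constraint programming [8].

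A second line approximates cost for parts of our problem. Without computation, metric data placement has constant-factor approximations [9, 10], and [11] considers clients that collect several objects. With fixed data locations, a computation tree can be placed by dynamic programming [12], and [13] studies transfers shared between queries. Operator placement is also a case of metric labeling [14]. The closest result is the logarithmic approximation of Chekuri and Ene [15] for *uniform* metric labeling with submodular label costs, which can express shared input data. In a labeling problem, however, the set of operators is fixed. With reuse, the location of an operator determines whether it is a cache hit, and hence whether the operators below it run at all.

We know of no earlier approximation of total cost that chooses replication, operator placement, and reuse together for multi-input, multi-stage tasks. The contributions of this paper are as follows.

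- We show that a solution may *borrow* the ingredients of any cached result. On a hierarchical metric, borrowing can be removed at constant loss in communication and computation, and at a loss in storage of $O(\log N)$ times the number of levels (Theorem 1). This turns reuse into a labeling problem.
- We obtain an $O(\log^4N)$ approximation for aligned undirected networks with linear prices (Theorem 2).
- We show that disagreement between storage and computation prices alone rules out a polylogarithmic ratio, unless NP has randomized quasi-polynomial algorithms. We nearly match this bound for arbitrary prices (Theorems 3 and 4).
- We derive resource-augmentation guarantees for convex costs of the mean loads (Theorem 5).

All our algorithms are centralized and offline.

## 2 Network model

### 2.1 Multi-stage computing network

The network is a connected undirected graph $(\mathcal V,\mathcal E)$. Every *object* $u$ has a size $L_u>0$ and is of one of two kinds. A *data object* is kept free of charge at a set $\mathcal S_u$ of designated servers. A *result* is computed from a list of input objects, with workload $W_{iu}\ge0$ at node $i$. The input relation is acyclic, and results may share inputs.

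A *task* consists of a requester, an object, and a positive rate. Expanding inputs recursively gives the task a tree of *steps*. Step $p$ has object $o(p)$, size $L_p=L_{o(p)}$, and the rate $r_p$ of its task. Its children are its inputs, and its parent is $\bar p$. For a root, $\bar p$ stands for the requester. We write $z\succeq p$ if $z$ is $p$ or an ancestor of $p$.

As in [1], requests are not merged in transit, and filling a cache is not charged. Work is shared only through caches.

### 2.2 Placements and plans

A *placement* $X$ is a set of pairs $(i,u)$, meaning that node $i$ caches $u$. A *plan* for a task is built from the root down. Each step $p$ that it reaches gets a location $v(p)$ and is handled in one of two ways.

- It is *read*. This requires $(v(p),o(p))\in X$, and its children are skipped.
- It is *executed*, and all its children are reached. For a data step, this requires $v(p)\in\mathcal S_{o(p)}$.

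The output of $p$ travels along a path to $v(\bar p)$. A *solution* is a placement together with a plan for every task.

### 2.3 Problem formulation

Let $F_e$ be the bit rate on link $e$, summed over both directions. Let $G_i$ be the workload rate at node $i$, and $Y_i$ the total size cached there. Until Section 6, we have prices $d_e>0$ and $c_i,b_i\in[0,\infty]$, with $\infty\cdot0=0$, and we minimize

$$T=\underbrace{\sum_e d_eF_e+\sum_i c_iG_i}_{\text{running cost}}+\underbrace{\sum_i b_iY_i}_{\text{storage cost}}.\tag{1}$$

| Symbol | Meaning |
|---|---|
| $d(i,j)$ | shortest-path distance under the prices $d_e$ |
| $\Delta$ | ratio of the largest to the smallest nonzero distance |
| $w_p(i)$ | $c_iW_{i,o(p)}$ for a result; for data, $0$ on $\mathcal S_{o(p)}$ and $\infty$ elsewhere |
| $N$ | maximum of $16$, $\Delta$, the number of nodes, and the total number of steps |

*Table 1: Major notation.*

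Running times are measured with the step trees written out. Sizes, rates, workloads, and node prices do not enter $N$.

## 3 A "borrowing" reformulation

### 3.1 Flow relaxation

Let $g_p(i)$ and $h_p(i)$ be the fractions of step $p$ executed and read at $i$. Let $f_p(i,j)$ be the flow of its output on a link, and let $y_i(u)$ be the caching variable. For a root, $g_{\bar p}$ is the indicator of the requester. All variables are nonnegative, and

$$\begin{aligned}
&\sum_j\big(f_p(i,j)-f_p(j,i)\big)=g_p(i)+h_p(i)-g_{\bar p}(i),\\
&h_p(i)\le y_i(o(p)),\qquad g_p(i)=0\ \text{ if $o(p)$ is data and } i\notin\mathcal S_{o(p)}.
\end{aligned}\tag{2}$$

The loads are linear in these variables. Minimizing (1) subject to (2) gives a lower bound $T_{\rm LP}$ on the optimum, which we assume finite. Fix a minimizer, and let

$$x_p(i)=g_p(i)+\sum_{z\succeq p}h_z(i).\tag{3}$$

Thus a skipped step is regarded as sitting where its ancestor was read. For a root, set $x_{\bar p}=g_{\bar p}$. We write $x_p(Q)=\sum_{i\in Q}x_p(i)$, and likewise for $g_p$.

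We use the embedding of Fakcharoenphol, Rao, and Talwar [16] in the following form. For any power of two $\lambda\ge2$, one can efficiently sample nested partitions of $\mathcal V$ into *clusters* at levels $0,\dots,H$, where $1\le H=O(1+\log_\lambda\Delta)$, such that:

- Level $0$ consists of singletons, and level $H$ is $\{\mathcal V\}$.
- Clusters at level $\ell\ge1$ have diameter at most $\delta_\ell=\delta_1\lambda^{\ell-1}$.
- For $i\ne j$, let $\rho(i,j)=\delta_\ell$, where $\ell$ is the lowest level at which they share a cluster. Then $\mathbb E\rho(i,j)=O(\lambda\log N)\,d(i,j)$.

The case $\lambda=2$ is in [16], and the others follow by keeping every $(\log_2\lambda)$-th level. The function $\rho\ge d$ is an *ultrametric*: $\rho(i,k)\le\max\{\rho(i,j),\rho(j,k)\}$.

**Lemma 1.** *Each $x_p$ is a probability vector. Let $\eta_p(\ell)=\sum_Q|x_p(Q)-x_{\bar p}(Q)|$, summed over the clusters at level $\ell-1$, and let $\Phi=\sum_p r_pL_p\sum_{\ell=1}^H\delta_\ell\eta_p(\ell)$. Then $\mathbb E\Phi=O(\lambda\log N)\,T_{\rm LP}$.*

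*Proof.* See Appendix A. ∎

### 3.2 Removing borrowed objects

Rounding the vectors $x_p$ can separate a skipped step from the ancestor that justified skipping it. We temporarily allow this.

A *borrowing solution* has a placement $X$ and a location for **every** step. Each step $p$ is either executed, at cost $r_pw_p(v(p))$, or *borrowed* for free. Borrowing requires that $v(p)$ cache $o(z)$ for some $z\succeq p$. Every step pays for the transfer of its own output.

This is physically impossible, since a result does not reveal its inputs. The two obvious repairs both fail. Sending the cached ancestor may be far more expensive than sending the borrowed object. Caching all borrowed objects may be far more expensive than caching the ancestor, because different tasks borrow different ones.

For an ultrametric, define

$$\Gamma(X)=\sum_{Q}\ \sum_{u\text{ cached in }Q}L_u\min_{i\in Q}b_i,$$

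where $Q$ ranges over the distinct closed balls, including singletons. For the ultrametric above, $\Gamma(X)$ is at most $H+1$ times the storage cost of $X$.

**Theorem 1.** *Suppose that transfers are priced by an ultrametric and that there are at most $N$ steps. Node prices, workloads, and designated servers are arbitrary. From a borrowing solution with placement $X$ and running cost $R$, one can compute in polynomial time a solution with running cost at most $8eR$ and storage cost at most $(5+2\log_2N)\,\Gamma(X)$.*

*Proof.* See Appendix B. ∎

To see the idea, consider tasks that recompute a result cached nearby. If a task borrows more bits than the result has, it can afford to fetch the result. Among tasks that borrow a similar, smaller amount, we select one and cache what it borrows. Its plan becomes valid, and the other tasks copy pieces of it. A rent-or-buy rule keeps these pieces cheap, and a heavy-path decomposition [17] stops the loss from growing with depth.

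## 4 Aligned networks: $O(\log^4N)$ approximation

Call the network *aligned* if the following hold.

1. The nodes can be ordered so that, whenever $i$ precedes $j$, we have $b_i\le b_j$ and $c_iW_{iu}\le c_jW_{ju}$ for every result $u$.
2. Every data object has at most one designated server, which may be any node.

The first condition describes, for example, a system in which the cloud is cheaper than the edge, and the edge is cheaper than the devices, by any factors. A similar ordering appears in facility location with service installation costs [18].

The *hub* of a cluster is its first node in the order. We regard each cluster as a virtual copy of its hub. Two distinct virtual nodes are at distance $\delta_\ell$, where $\ell$ is the level of their lowest common ancestor in the cluster tree. This is an ultrametric, and it dominates the distance between the hubs. Requesters sit at their level-$0$ clusters.

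> **Algorithm 1: Hub rounding**
>
> 1. Solve the relaxation and sample the clusters with $\lambda=2$. Draw $\theta$ uniformly from $[\frac1{8H},\frac1{4H}]$.
> 2. For each step $p$, start at the top cluster $Q=\mathcal V$. While $Q$ has a child $Q'$ with $x_p(Q)-x_p(Q')\le\theta$, move to $Q'$. Locate $p$ at the final cluster $Q_p$.
> 3. Borrow $p$ if $x_p(Q_p)-g_p(Q_p)\ge\frac1{8H}$. Otherwise execute it.
> 4. Let the pair $(i,u)$ have cost $b_iL_u$. It covers a borrowed step $p$ if $i\in Q_p$ and $u=o(z)$ for some $z\succeq p$. Find a greedy cover $X_0$.
> 5. For each $(i,u)\in X_0$, cache $u$ at every cluster containing $i$.
> 6. Apply Theorem 1, and replace each virtual node by its hub.

**Theorem 2.** *In an aligned network with linear prices, Algorithm 1 runs in polynomial time and returns a solution of expected cost $O(\log^4N)\,T_{\rm LP}$. Its expected running cost is $O(\log^2N)\,T_{\rm LP}$.*

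*Proof.* See Appendix C. ∎

## 5 Unaligned networks

The first alignment condition cannot be dropped, even when a node is described by just its two prices.

**Theorem 3.** *There is a constant $\gamma>0$ such that no randomized polynomial-time algorithm approximates (1) within $\exp(\gamma\sqrt{\log N})$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log n)})$. This holds on tree networks with node-independent workloads and a single server for all data.*

*Proof.* See Appendix D. ∎

The proof composes a covering gap along a tree, in the spirit of [19], and identifies nodes by their two prices. In the other direction, Theorem 1 makes no assumption on prices. Combining it with level-by-level rounding [14] by exponential clocks [20] gives a nearly matching bound.

**Theorem 4.** *For arbitrary linear prices, workloads, and designated servers, a randomized polynomial-time algorithm returns, with probability at least $1/2$, a solution of cost at most $\exp(O(\sqrt{\log N\log\log N}))\,T_{\rm LP}$.*

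*Proof.* See Appendix E. ∎

## 6 Congestion-dependent costs

We now replace prices by nondecreasing convex functions $D_e,C_i,B_i$ that vanish at zero. They are given in piecewise-linear form and may be infinite beyond a capacity.

Following [1], we allow a distribution $\nu$ over solutions and evaluate costs at mean loads. Unlike [1], we allow cache decisions to be correlated. Define

$$T_\alpha(\nu)=\sum_eD_e\!\left(\frac{\mathbb E_\nu F_e}\alpha\right)+\sum_iC_i\!\left(\frac{\mathbb E_\nu G_i}\alpha\right)+\sum_iB_i\!\left(\frac{\mathbb E_\nu Y_i}\alpha\right).$$

This is the cost when all resources are $\alpha$ times larger. In this section, $\max_pr_pL_p/\min_pr_pL_p$ replaces $\Delta$ in the definition of $N$.

Call the network *balanced* if workloads are node-independent, each data object has at most one server, and $B_i=C_i$ for every $i$. The last condition says that, in suitable units, all nodes provide storage and processing in the same proportion. Their sizes may differ arbitrarily.

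**Theorem 5.** *One can compute in expected polynomial time a distribution $\nu$ with $T_\alpha(\nu)\le\min_{\nu'}T_1(\nu')$. Here $\alpha=O(\log^4N)$ for balanced networks, and $\alpha=\exp(O(\sqrt{\log N\log\log N}))$ in general.*

*Proof.* See Appendix F. ∎

The M/M/1 cost $D(F)=F/(\mu-F)$ is covered by doubling $\alpha$. Indeed, let $\tilde D(F)=F/\mu$ for $F\le\mu$ and $\tilde D(F)=\infty$ otherwise. Then $D(F/2)\le\tilde D(F)\le D(F)$.

## 7 Conclusion

Reuse of intermediate results can be separated from operator placement at polylogarithmic loss. This gives a polylogarithmic approximation of total cost for arbitrary multi-stage tasks in aligned undirected networks. For arbitrary prices, it determines the best ratio as $\exp((\log N)^{1/2+o(1)})$, under the assumption of Theorem 3. We do not know the best ratio for aligned networks. Distributed algorithms, and guarantees for one fixed placement under congestion, also remain open.

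## A Proof of Lemma 1

By (2) and (3), the net outflow of $f_p$ at $i$ is $x_p(i)-x_{\bar p}(i)$. Hence $x_p(\mathcal V)=1$ by induction, and $|x_p(Q)-x_{\bar p}(Q)|$ is at most the flow across the boundary of $Q$.

A link $\{i,j\}$ crosses the boundaries of two clusters at level $\ell-1$ if $\delta_\ell\le\rho(i,j)$, and of none otherwise. Summing the geometric series gives

$$\sum_\ell\delta_\ell\eta_p(\ell)\le4\sum_{i,j}\rho(i,j)f_p(i,j).$$

Multiply by $r_pL_p$, sum over $p$, and take expectations. ∎

## B Proof of Theorem 1

Let $\rho$ be the ultrametric and let $\varepsilon=1/\log_2N$. Running costs below are per request. A *copy* always means a copy in the given placement $X$.

**Anchors and blocks.** Let $\operatorname{near}(p)$ be the distance from $v(p)$ to the nearest copy of $o(p)$, or $\infty$ if there is none. Let

$$\operatorname{rad}(p)=\min_{z\succeq p}\operatorname{near}(z).$$

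Call every root *inner*. A child $p$ of an inner step is inner if $\rho(v(p),v(\bar p))<\operatorname{rad}(\bar p)$, and is an *exit* otherwise. We ignore all steps strictly below exits.

If $p$ is inner and $z$ is a proper ancestor, every transfer between them is shorter than $\operatorname{near}(z)$. The ultrametric inequality gives

$$\rho(v(z),v(p))<\operatorname{near}(z).\tag{4}$$

So $v(p)$ has no copy of $o(z)$. Consequently, **every inner step with $\operatorname{near}(p)>0$ is executed**.

An *anchor* is an inner step $z$ with $\operatorname{near}(z)=\operatorname{rad}(z)<\infty$. Inner steps that are not anchors have $\operatorname{near}>0$ and so are executed. For an anchor $z$, let $\delta=\operatorname{near}(z)$, and let $Q(z)$ be the closed ball of radius $\delta$ around $v(z)$. This ball has diameter exactly $\delta$ and contains a copy of $o(z)$.

The *block* of $z$ consists of the inner steps and exits whose nearest proper anchor ancestor is $z$. Among inner steps, $\operatorname{rad}$ changes only at anchors. So $\operatorname{rad}(\bar p)=\delta$ for every $p$ in the block. Every point of an ultrametric ball is a center of it, and (4) therefore gives:

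- **(B1)** Each exit $p$ in the block pays at least $L_p\delta$ for its transfer.
- **(B2)** Each inner step $p$ in the block is located in $Q(z)$. It is an anchor if and only if $Q(z)$ contains a copy of $o(p)$.

**Budgets.** For each result, fix one position in its input list whose step tree is largest, and call it heavy. The other positions are light. A path from a root contains at most $\log_2N$ light edges. The *spine* of $z$ is the set of its proper descendants reached through heavy edges only.

Define charges $\kappa$ and budgets $K$ from the bottom up. For an exit in the block of $z$, let $\kappa(p)=8L_p\delta$. For an inner step, let

$$\kappa(p)=L_p\,\rho(v(p),v(\bar p))+\begin{cases}K(p)&\text{if $p$ is an anchor},\\ w_p(v(p))&\text{otherwise}.\end{cases}$$

Let $\Lambda(z)$ be the total charge of the steps in the block of $z$ that are off its spine. If $\delta=0$, set $K(z)=0$. Otherwise set

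$$K(z)=w_z(v(z))+\sum_{p\in\operatorname{block}(z)}\kappa(p)+\varepsilon\Lambda(z).\tag{5}$$

For one task, sum $\kappa$ over the steps with no proper anchor ancestor. All these steps are inner. Expand the sum using (5). Each transfer or execution charge gains a factor $1+\varepsilon$ for each block in which the path to it uses a light edge. This happens at most $\log_2N$ times, so the total factor is at most $e$. By (B1), the sum is at most $8e$ times the task's original running cost.

It remains to enlarge $X$ so that, for every anchor $z$, **a valid plan delivers $o(z)$ to $v(z)$ at cost at most $K(z)$**. We use induction on the height of the step tree of $u=o(z)$, treating all tasks together.

**Easy anchors.** Let $E(z)$ be the total size of the exits in the block of $z$.

- If $\delta=0$, read $u$ locally.
- Otherwise, if $E(z)=0$, execute $z$ and keep its block, using induction for the anchors in it.
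- If $E(z)>L_u$, fetch a copy of $u$ from $Q(z)$ at cost at most $L_u\delta\le K(z)$.

**Stocking a depot.** Group the remaining anchors by the triple $(u,Q,s)$. Here $Q=Q(z)$, and $s\in\{L_u,L_u/2,L_u/4,\dots\}$ satisfies $s/2<E(z)\le s$.

Fix a group. Its anchors have identical step trees, so we can compare positions in these trees. Let $z^*$ minimize $\Lambda$ in the group, and write $\Lambda^*=\Lambda(z^*)$. The *depot* is a node of $Q$ with the lowest storage price. We cache three collections of objects there.

1. The objects at the exits in the block of $z^*$. Their total size is at most $s$.
2. The object at the highest spine position of size at most $s$, if there is one.
3. The objects selected by the following rule.

Process the off-spine steps in the block of $z^*$ from the bottom up. Set $\pi(p)$ to $\kappa(p)$ plus the sum of $\pi$ over the children of $p$ in the block. If

$$\pi(p)>L_p(\delta+\varepsilon\Lambda^*/s),$$

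cache $o(p)$ at the depot and reset $\pi(p)=L_p\delta$.

The decreases caused by resetting sum to at most $\Lambda^*$, and each exceeds $L_p\varepsilon\Lambda^*/s$. Hence the third collection has total size at most $s/\varepsilon$. It is empty if $\Lambda^*=0$.

For every processed step, a valid plan delivers $o(p)$ to $v(\bar p)\in Q$ at cost at most $\pi(p)$. Indeed, exits and reset steps are read from the depot, anchors are handled by induction, and the other steps are executed. Thus $o(p)$ can be delivered to any node of $Q$ at cost at most

$$L_p(2\delta+\varepsilon\Lambda^*/s).\tag{6}$$

**Repairing an anchor.** Let $z$ belong to the group. Execute $z$, keep the inner steps of its block, and use induction for the anchors among them. Each exit $p$ is handled by the first case that applies.

(a) *The position of $p$ is on the spine.* Since $L_p\le s$, the position in collection 2 is at or above $p$. Read it from the depot and drop everything below it. There is at most one such exit, and the cost is at most $s\delta$.

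(b) *The position of $p$ is at or below an exit in the block of $z^*$.* Read that exit's position from the depot and drop everything below it. All such reads together cost at most $s\delta$.

(c) *Otherwise.* By (B2) for $z$, no object strictly between $z$ and $p$ has a copy in $Q$. Follow the same path down from $z^*$. By (B2) for $z^*$, it meets no anchor before its end, and it meets no exit because (b) does not apply. So the position of $p$ is an off-spine step in the block of $z^*$. Deliver its object using (6).

The resulting plan is valid. The three cases together cost at most

$$s\delta+s\delta+s(2\delta+\varepsilon\Lambda^*/s)\le8E(z)\delta+\varepsilon\Lambda(z).$$

This is what (5) provides through the exit charges and its last term. The induction is complete.

**Storage.** A group caches total size at most $s(2+1/\varepsilon)$. Summing over $s$ gives at most $(4+2\log_2N)L_u$ for each pair $(u,Q)$, at the lowest price in $Q$. Each such $Q$ contains a copy of $u$. The placement $X$ itself costs at most $\Gamma(X)$, because singletons are balls. This proves the storage bound. There are at most $N$ groups, and every plan has at most $N$ steps, so the construction takes polynomial time. ∎

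## C Proof of Theorem 2

Here $H=O(\log N)$. Each move loses at most $\theta$ of the mass of $x_p$. So every cluster that $p$ may enter has mass at least $3/4$, and the move is unique. The same rule sends a requester to its own level-$0$ cluster.

**Execution.** An executed step has $g_p(Q_p)\ge3/4-1/8\ge1/2$. For a result, the hub minimizes $w_p$ over $Q_p$. Its execution cost is therefore at most $2\sum_ig_p(i)w_p(i)$.

For data, $g_p$ is concentrated on the unique server, which must lie in $Q_p$. If $Q_p$ had positive level, its child $Q'$ containing the server would satisfy

$$x_p(Q_p)-x_p(Q')\le x_p(Q_p)-g_p(Q_p)<\tfrac1{8H}\le\theta,$$

and the descent would continue. So the step is executed at its server.

**Communication.** Suppose that the descents of $p$ and $\bar p$ first differ at a cluster $Q$ of level $\ell$. Their virtual distance is then $\delta_\ell$. One of them enters a child $Q'$ and the other does not, so $\theta$ lies between $x_p(Q\setminus Q')$ and $x_{\bar p}(Q\setminus Q')$.

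These numbers differ by at most $\eta_p(\ell)$. There are at most two candidates for $Q'$ at its level, since it has mass above $1/2$ under $x_p$ or $x_{\bar p}$. The event thus has probability at most $16H\eta_p(\ell)$. By Lemma 1, the expected running cost of the borrowing solution is at most

$$16H\,\mathbb E\Phi+2T_{\rm LP}=O(\log^2N)\,T_{\rm LP}.$$

**Storage.** The steps $z\succeq p$ have distinct objects, by acyclicity. For a borrowed step, (2) and (3) give

$$\sum_{i\in Q_p}\sum_{z\succeq p}y_i(o(z))\ge\frac1{8H}.$$

So $8Hy$ is a fractional cover. Greedy weighted set cover on at most $N$ elements costs at most $1+\ln N$ times any fractional cover [21]. Hence $X_0$ costs $O(H\log N)\,T_{\rm LP}$. Line 5 makes every borrowing legal.

Each virtual ball is either a single cluster or the whole subtree below a cluster. If it contains a copy created from $(i,u)\in X_0$, that cluster contains $i$, and its hub has price at most $b_i$. Therefore $\Gamma(X)$ is at most $2(H+1)$ times the cost of $X_0$.

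Theorem 1 now gives storage cost $O(H^2\log^2N)\,T_{\rm LP}$ and multiplies the running cost by a constant. Replacing virtual nodes by hubs increases no cost. ∎

## D Proof of Theorem 3

We use Feige's gap for maximum coverage [22]. Given a universe $U$, a family $\mathcal A$ of nonempty subsets, and $k\le|\mathcal A|$, it is NP-hard to distinguish two cases:

- **Yes:** some $k$ sets cover $U$.
- **No:** any $k$ sets cover at most $0.64|U|$ elements.

In the No case, covering more than $\frac45|U|$ elements takes more than $\frac54k$ sets. Otherwise, a random subfamily of at most $k$ of them would cover too much in expectation.

Let $H=\lceil\log_2(|U|+|\mathcal A|)\rceil$, which we may assume large. Set $R=8^H$ and $\beta=R^{-5H-3}$. Give the pairs $(\ell,e)\in\{1,\dots,H\}\times U$ distinct *codes* $P(\ell,e)\subset\{1,\dots,4H\}$ of size $2H$.

**The network.** The nodes at depth $\ell\le H$ are the strings in $\mathcal A^\ell$, each joined to its extensions by one symbol. A node $(A_1,\dots,A_H)$ is a *site*. It has a child, called *badge* $(\ell,e)$, for each $\ell$ and each $e\in A_\ell$. This badge has one leaf of *type* $t$ for each $t\in P(\ell,e)$. All other nodes have type $0$.

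A link from depth $\ell-1$ to depth $\ell$ has price $R^{-\ell}$. A node of type $t$ has prices $b=\beta R^t$ and $c=R^{-t}$. The network root is the server for all data.

**The tasks.** The results at depth $\ell\le H$ of a task are the strings in $U^\ell$. For $\ell<H$, the inputs of a string are its extensions by one symbol. The inputs of $(e_1,\dots,e_H)$ are a common data object $u^*$ and $H$ *checks*, labeled $(\ell,e_\ell)$. A check has one input, a *probe* of type $t$, for each $t$ in its code. Each probe has its own data object as input.

Let $n_\ell$ be the number of results at depth $\ell$, and let $n=n_{H+2}=2H^2n_H$ be the number of probes. The parameters are as follows.

- A result at depth $\ell$ has size $R^\ell/n_\ell\ge1$.
- A probe of type $t$ has workload $R^t/n$. All other workloads are zero.
- The data object of such a probe has size $1/(\beta R^tn)$. Moving it over any link costs at least $R/n$.
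- The object $u^*$ has size $1/(\beta k^H)$. Moving it over any link costs at least $R$. Caching it costs at least $k^{-H}$, with equality at type $0$.

There are $M=2R/\beta$ such tasks at the network root, each of rate $1/M$. They share their data objects and have distinct results. Both $N$ and the instance size are $2^{O(H^2)}$.

**Yes case.** Choose a covering set $A(e)\ni e$ for each $e$ from the $k$ sets. Execute $(e_1,\dots,e_\ell)$ at $(A(e_1),\dots,A(e_\ell))$, checks at their badges, and probes at leaves of their type. Cache all data where it is used.

Transfers cost $1$ per level. Computation, probe data, and the copies of $u^*$ each cost at most $1$. Hence $T\le H+5$.

**No case.** Suppose that $T<(5/4)^H$. A cached result costs at least $\beta$, so more than half of the tasks have none. Fix one of these tasks with running cost at most $2T$ per request. All its results are executed.

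Call a result of this task *faulty* in any of the following cases:

- It has depth $\ell\ge1$, and its output travels a distance of at least $R^{1-\ell}$.
- It obtains a data input from another node.
- It is a probe executed at a node of another type.

A fault at depth $\ell$ costs at least $R/n_\ell$. For the last case, with local data, too low a type costs this much in computation, and too high a type costs this much in storage. Distinct faulty results are charged disjoint costs. So the fractions of faulty results at the various depths sum to at most $3T/R$.

Call a result at depth $H$ *good* if neither it nor any ancestor or descendant is faulty. The fraction that are not good is at most $6H^2T/R<5^{-H}$. Call a result at depth $\ell<H$ good if more than $4/5$ of its children are good. The fraction that are not good grows by a factor of at most $5$ per level, so the root is good. No good result is faulty, since each has a good result of depth $H$ at or below it.

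For a result $p$ at depth $\ell$, let $\sigma(p)$ be the ancestor of $v(p)$ at depth $\ell$, or $v(p)$ itself if it is shallower. If $p$ is not faulty, its transfer uses no link whose lower end has depth below $\ell$. Hence, if $\sigma(p)$ has depth $\ell$, its parent is $\sigma(\bar p)$.

Let $p=(e_1,\dots,e_H)$ be good. The probes of check $(\ell,e_\ell)$ sit at leaves of the right types under one badge. Codes have equal size, so this badge is $(\ell,e_\ell)$. Thus $\sigma(p)$ is a site $(A_1,\dots,A_H)$ with $e_\ell\in A_\ell$ for every $\ell$, and its subtree caches $u^*$.

By upward induction, every good $p=(e_1,\dots,e_\ell)$ has $\sigma(p)=(A_1,\dots,A_\ell)$ with $e_j\in A_j$ for all $j$. If $\ell<H$, the last symbols chosen by its good children cover more than $\frac45|U|$ elements. So these children occupy more than $\frac54k$ distinct children of $\sigma(p)$. It follows that at least $(5k/4)^H$ sites have a cached $u^*$ in their subtrees. This gives $T\ge(5/4)^H$, a contradiction.

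The gap is $(5/4)^H/(H+5)=\exp(\Omega(\sqrt{\log N}))$, and the reduction takes time $2^{O(H^2)}$. ∎

## E Proof of Theorem 4

Sample the clusters with a parameter $\lambda$ chosen below. Give each cluster $Q$ below level $H$ an independent exponential variable $\xi_Q$ of mean $1$.

Each step $p$ descends from the top cluster to a singleton, always entering the child $Q'$ that minimizes $\xi_{Q'}/x_p(Q')$. It reaches a cluster $Q$ with probability $x_p(Q)$. At its final node $i$, execute $p$ if $g_p(i)\ge x_p(i)/2$, and borrow it otherwise. The expected execution cost is at most $2T_{\rm LP}$.

**Communication.** Suppose that $p$ and $\bar p$ both reach $Q$, and let $a_j,a'_j$ be their masses on its children. If $a_k,a'_k>0$, both choose child $k$ with probability

$$\frac1{\sum_j\max\{a_j/a_k,\ a'_j/a'_k\}}\ge\frac{\min\{a_k,a'_k\}}{\sum_j\max\{a_j,a'_j\}}.$$

They therefore separate with conditional probability at most $\sum_j|a_j-a'_j|/x_p(Q)$. Both reach $Q$ with probability at most $x_p(Q)$. Summing over $Q$, the expected transfer cost under $\rho$ is at most $\mathbb E\Phi=O(\lambda\log N)\,T_{\rm LP}$.

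**Storage.** Let $A=\ln(20NH)$. In each move from $Q$, the winning value $\xi_{Q'}x_p(Q)/x_p(Q')$ is exponential with mean $1$. Let $\mathcal G$ be the event that all winning values are at most $A$ and all $\xi_Q$ are at least $e^{-A}$. By a union bound, $\Pr[\mathcal G]\ge9/10$.

Let $Z_i$ be the product of $\xi_Q$ over the $H$ clusters below the top that contain $i$. On $\mathcal G$, telescoping gives $Z_{v(p)}\le A^Hx_p(v(p))$ for every step.

Let $(i,u)$ cover a borrowed step $p$ if $i=v(p)$ and $u=o(z)$ for some $z\succeq p$. Such a step satisfies $\sum_{z\succeq p}y_i(o(z))\ge x_p(i)/2$. So on $\mathcal G$, the values $2A^Hy_i(u)/Z_i$ form a fractional cover.

We have $\mathbb E[\xi_Q^{-1}\mathbf 1_{\{\xi_Q\ge e^{-A}\}}]\le A+1$. By independence, the expected cost of this cover on $\mathcal G$ is at most $2(A(A+1))^HT_{\rm LP}$. Round it greedily [21] and apply Theorem 1. By Markov's inequality, with probability at least $1/2$ the total cost is at most

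$$\Big(O(\lambda\log N)+H\cdot O(\log N)^{2H+2}\Big)T_{\rm LP}.$$

Take $\log_2\lambda=\lceil\sqrt{\log N\log\log N}\,\rceil$, so that $H=O(\sqrt{\log N/\log\log N})$. ∎

## F Proof of Theorem 5

We may assume that the optimum is finite. Taking expectations shows that every distribution over solutions gives a point of (2). Minimize the convex cost over (2), choosing acyclic flows. The resulting loads $F^*,G^*,Y^*$ cost at most the optimum, and $F_e^*\le N\max_pr_pL_p$.

**Deleting lightly used links.** Delete every link with $F_e^*<\min_pr_pL_p/(2|\mathcal E|)$. We claim that (2) still has a point whose loads are at most twice the starred loads.

Decompose $f_p$ into paths, including empty paths, from the supplies $g_p+h_p$ to the demands $g_{\bar p}$. Sample a plan from the root down. Given the location of an executed parent, choose a path ending there in proportion to its flow. At its start $j$, execute or read in the proportion $g_p(j):h_p(j)$.

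This process has marginals $f,g,h$, so each task uses a deleted link with probability at most $1/2$. Condition each task on using none, and double $y$. This proves the claim. We treat the remaining components separately when applying Theorems 2 and 4.

**Pricing.** Regard each remaining link, each processor, and each cache as a resource $j$, whose target $\tau_j$ is its starred load. In the balanced case, merge the processor and cache of node $i$ into one resource with load $G_i+Y_i$. Give resources with target zero an infinite price, and let $m$ be the number of the others.

For a probability vector $\omega$ on these $m$ resources, price resource $j$ at $(\omega_j+1/m)/\tau_j$. Then $T_{\rm LP}\le4$, and the distance ratio in each component is $N^{O(1)}$. In the balanced case, $b_i=c_i$, so the network is aligned.

Let $\alpha_0$ be twice the ratio in Theorem 2 or Theorem 4, as applicable. After an expected constant number of trials per component, we obtain a solution whose loads $\ell_j$ satisfy

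$$\sum_j\Big(\omega_j+\frac1m\Big)\frac{\ell_j}{\tau_j}\le4\alpha_0.$$

Thus $z_j=\ell_j/(4\alpha_0m\tau_j)$ lies in $[0,1]$, and $\sum_j\omega_jz_j\le1/m$.

**Averaging.** We use multiplicative weights [23]. Start with unit weights. In each of $J=\lceil m\log_2(2m)\rceil$ rounds, let $\omega$ be the normalized weights, find a solution as above, and multiply weight $j$ by $1+z_j\ge2^{z_j}$.

The final total weight is at most $me^{J/m}$. Hence the sum of $z_j$ over all rounds is at most $\log_2m+(J/m)\log_2e$. Under the uniform distribution $\nu$ on the $J$ solutions, every mean load is therefore at most $10\alpha_0\tau_j$.

Set $\alpha=20\alpha_0$. For an unmerged resource, monotonicity bounds its term in $T_\alpha(\nu)$ by its starred cost. For a merged resource, convexity and $C_i(0)=0$ give

$$C_i\!\Big(\frac{\mathbb EG_i}\alpha\Big)+C_i\!\Big(\frac{\mathbb EY_i}\alpha\Big)\le C_i\!\Big(\frac{G_i^*+Y_i^*}2\Big)\le C_i(G_i^*)+C_i(Y_i^*).$$

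Summing over all resources proves the theorem. ∎
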